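\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sm}{\setminus}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\fin}{\hfill$\Box$\bigskip}

\begin{document}

\title{Quasi-Leontief Functions on Compact Lawson Semilattices: Recognition of Hilbert Cubes and High-Dimensional Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Let $X$ be a compact, metrizable, connected and locally connected Lawson semilattice. We prove that $X$ is homeomorphic to the Hilbert cube if and only if the complement of each of its points is contractible. This is a counterpart, for semilattices, of Keller's theorem on compact convex sets. For $n\geqslant 5$, we also prove that an open subset $O$ of $X$ is an $n$-manifold if and only if $X\sm\{x\}$ has the homotopy type of $S^{n-1}$ for all $x\in O$. It follows that the Hilbert cube is the only nondegenerate homogeneous metrizable continuum that carries a Lawson semilattice structure. The main step is the disjoint disks property, which we obtain by pushing disks into indifference sets of quasi-Leontief functions.

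\section{Introduction}

A {\bf strategy space} is, in this paper, a nonempty compact, metrizable, connected and locally connected space $X$ with a continuous inf-semilattice operation $\wedge$ and the {\bf Lawson property}: each point has arbitrarily small neighbourhoods that are sub-semilattices. These are the spaces on which Briec, Liang and Horvath \cite{blh2} look for efficient Nash points. A function $u:X\to\R$ is {\bf quasi-Leontief} \cite{blh1} if each set $\{y: u(y)\geqslant u(x)\}$ has the form $\{y:y\geqslant x^\circ\}$. We write $I=[0,1]$ and $Q=I^{\N}$. By an $\infty$-manifold we mean a $Q$-manifold, and for $n=\infty$ the symbol $S^{n-1}$ stands for a point.

\medskip
The fixed point argument of \cite{blh2} rests on McWaters' theorem \cite{mcw} that a strategy space is an absolute retract. Much more is known about the convex strategy sets of classical game theory. A compact convex subset of a Banach space is homeomorphic to a finite-dimensional cube or, by Keller's theorem \cite{keller}, to $Q$. We determine when a semilattice of strategies has the topology of an infinite-dimensional convex set, and we answer the corresponding local question in dimensions at least five. The main result, Theorem \ref{main}, reads:

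\medskip\noindent
{\it For $5\leqslant n\leqslant\infty$, an open subset $O$ of a strategy space $X$ is an $n$-manifold if and only if $X\sm\{x\}$ is homotopy equivalent to $S^{n-1}$ for all $x\in O$.}

\medskip
For general absolute retracts this test fails. Sher \cite{sher} constructed a union of two Hilbert cubes, meeting in a Hilbert cube, which is not a Hilbert cube, and in such a union all point complements are contractible. Particular semilattices have been identified with $Q$ one family at a time. Examples are hyperspaces \cite{cs}, superextensions \cite{vm} and spaces of idempotent measures \cite{brz}. In finite dimensions, a test of the same kind holds for polyhedra, by the Cannon--Edwards double suspension theorem (see \cite{davbook}), and for spaces with an upper curvature bound, by Lytchak and Nagano \cite{ln}. Bestvina, Bromberg and Sageev \cite{bbs} show that median structures on ER homology manifolds are locally cubical. A strategy space comes with no triangulation, curvature bound or median.

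\medskip
In section \ref{coord} we use quasi-Leontief functions as coordinates. We show that, when point complements are $3$-connected, disks can be moved off two-dimensional compact subsets of almost all indifference sets.

\medskip
In section \ref{disks} we push disks into finitely many such indifference sets, and deduce the disjoint disks property. This is the heart of the paper.

\medskip
In section \ref{manif} we obtain the main result from the theorems of Daverman--Walsh, Edwards and Quinn. We apply it to homogeneous semilattices, to spaces of strategy profiles, and to max-plus convex sets, where the test becomes combinatorial. None of the equilibrium theorems of \cite{blh2} is used.

\section{Quasi-Leontief coordinates}\label{coord}

Unless otherwise stated, $X$ is a strategy space. Maps are continuous, polyhedra are compact, PL means piecewise linear, and $D$ is a PL $2$-disk. A loop {\bf bounds a disk} in a set $S$ if it extends to a map $D\to S$. Homology is singular, with integer coefficients. Since $X$ is an absolute retract, it is contractible and its open subsets are ANR's. In particular, a map from a polyhedron to an open subset of $X$ is homotopic there to every sufficiently close map.

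\medskip
On a compact semilattice, a continuous function $u$ is quasi-Leontief if and only if $u(x\wedge y)=\min\{u(x),u(y)\}$ for all $x,y$. One implication is Lemma 2.3.1 of \cite{blh1}. The other holds because a nonempty compact sub-semilattice has a least element. By a theorem of Lawson \cite{law}, these functions separate the points of a compact Lawson semilattice. In the metrizable case countably many of them, $u_1,u_2,\ldots$, suffice. We fix such a sequence. It identifies $X$ with a compact sub-semilattice of $\R^\N$.

Every nonempty compact $C\subset X$ has an infimum in $X$, which is a limit of finite infima, and
\begin{equation}\label{inf}
u_i(\inf C)=\min u_i(C)\quad\hbox{for all } i.
\end{equation}
Hence $\inf C$ depends continuously on $C$ for the Hausdorff metric.

\medskip
A {\bf box} is a set $\{x\in X: u_i(x)\in J_i \hbox{ for all } i\}$, where the $J_i$ are intervals of $\R$. Singletons are boxes. By (\ref{inf}), a box contains the infimum of each of its nonempty compact subsets. It is also {\bf inf-convex}: together with $x$ and $y$ it contains the order interval $[x\wedge y,x]$.

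An {\bf open box} is a box for which all the $J_i$ are open and all but finitely many are $\R$. A {\bf basic set} is a connected component of an open box. Basic sets are open and path connected, and they form a base. A basic set $U$ is a sub-semilattice, because for $y\in U$ the set $y\wedge U$ is connected, contains $y$ and lies in the box.

\medskip
Let $g:K\to X$ be a map on a polyhedron and let $\varepsilon>0$. Every sufficiently fine triangulation of $K$ has an {\bf $\varepsilon$-frame} for $g$. This is a family of basic sets $U_\sigma\supset g(\sigma)$ of diameter less than $\varepsilon$, indexed by the simplices, such that $U_\sigma\subset U_\tau$ whenever $\sigma\subset\tau$. To obtain one, choose small open boxes $B_\tau\supset g(\tau)$ and let $U_\sigma$ be the component of $\bigcap_{\tau\supset\sigma}B_\tau$ containing $g(\sigma)$. A map that sends each $\sigma$ into $U_\sigma$ is $\varepsilon$-close to $g$.

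\subsection{Tame maps}

A {\bf zigzag} is a finite concatenation of paths, each of which is isotone or antitone. A map $g:K\to X$ on a polyhedron is {\bf tame} if all the sets $\{u_i\circ g\leqslant t\}$ and $\{u_i\circ g\geqslant t\}$ are subpolyhedra of $K$. Zigzags are tame. Tameness is preserved by restriction to subpolyhedra and by pasting along finitely many subpolyhedra.

\begin{lem}\label{zig}
Any two points of a connected open set $U\subset X$ are joined by a zigzag in $U$.
\end{lem}

\pf By the usual chain argument we can assume that $U$ is basic. Let $\alpha$ be a path in $U$ between the two points. The paths $s\mapsto\inf\alpha([0,s])$ and $s\mapsto\inf\alpha([s,1])$ form a zigzag from $\alpha(0)$ to $\alpha(1)$. It lies in the box of which $U$ is a component, and therefore in $U$. \fin

\begin{lem}\label{dim}
If $g:K\to X$ is tame then $\dim g(K)\leqslant\dim K$.
\end{lem}

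\pf We use induction on $k=\dim K$, the case $k\leqslant 0$ being clear. For fixed $i$ the polyhedra $\{u_i\circ g=t\}$ are pairwise disjoint, and those of dimension $k$ have interior points in $K$. So all but countably many have dimension less than $k$. The open boxes whose endpoints avoid the exceptional values form a base of $X$. The boundary of such a box meets $g(K)$ inside the image of a subpolyhedron of dimension less than $k$. By induction, this image has dimension less than $k$. \fin

The next construction refines the classical proof that connected semilattices of this kind are homotopically trivial; compare \cite{brown,mcw} and the set-valued extensions of \cite{cn}. What we need in addition are properties (2) and (3).

\begin{lem}\label{fill}
Let $\sigma$ be a PL ball of dimension at least $2$. Every map $g:\partial\sigma\to X$ has an extension $\bar g:\sigma\to X$ such that:

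\medskip\noindent$(1)$ each value of $\bar g$ is the infimum of a nonempty compact subset of $g(\partial\sigma)$; consequently every box, basic set or closed sub-semilattice that contains $g(\partial\sigma)$ contains $\bar g(\sigma)$;

\medskip\noindent$(2)$ if $g$ is tame then so is $\bar g$;

\medskip\noindent$(3)$ if $\dim\sigma=2$ and $g$ is a zigzag, then $\sigma$ is a finite union of compact sets $\tau$, called {\bf tiles}, such that $\tau\cap\bar g^{-1}(B)$ is connected or empty for every box $B$.
\end{lem}

\pf Take the strip $\{(s,t):s\leqslant t\leqslant s+1\}$ modulo $(s,t)\mapsto(s+1,t+1)$, and attach a disk, the cap, along the circle $t=s+1$. This is a PL disk $\sigma$ whose boundary $t=s$ is $\R/\mathbb{Z}$. Let $R(s,t)$ be the image of $[s,t]$ in $\R/\mathbb{Z}$, and let $R(p)=\partial\sigma$ for $p$ in the cap.

The nonempty compact set $R(p)\subset\partial\sigma$ depends continuously on $p$ and equals $\{p\}$ for $p\in\partial\sigma$. The graph of $R$ is a polyhedron. These properties pass to the suspension of $\sigma$ if, for each suspension point $v$, we put
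$$R\big((1-h)p+hv\big)=(1-h)R(p)+hv .$$
So we have such an $R$ in every dimension at least $2$. Define $\bar g(p)=\inf g(R(p))$. Then (1) holds.

\medskip
By (\ref{inf}), $u_i(\bar g(p))\leqslant t$ if and only if $R(p)$ meets $\{u_i\circ g\leqslant t\}$. Likewise, $u_i(\bar g(p))\geqslant t$ if and only if $R(p)\subset\{u_i\circ g\geqslant t\}$. If $g$ is tame, both conditions define closed sets that are obtained from polyhedra by Boolean operations and a projection. Such sets are polyhedra, which proves (2).

\medskip
For (3), choose an increasing sequence $(s_j)_{j\in\mathbb{Z}}$, with $s_{j+m}=s_j+1$, such that $g$ is monotone on each $[s_j,s_{j+1}]$. The tiles are the cap and the images of the parts of the strip where $s\in[s_j,s_{j+1}]$ and $t\in[s_k,s_{k+1}]$, for $j\leqslant k\leqslant j+m$.

If $k=j$, this part is a triangle on which $\bar g$ is $g(s)$ or $g(t)$, and the preimage of a box is convex. If $k=j+m$, then $[s,t]$ contains all the break points modulo $1$, so $\bar g$ is constant, as it is on the cap. In the other cases we have a rectangle, on which
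$$\bar g(s,t)=g(s)\wedge e\wedge g(t),\qquad e=\inf g([s_{j+1},s_k]).$$
After reversing one or both coordinates if necessary, this map preserves $\wedge$. The preimage of a box is then inf-convex in the rectangle. With $p$ and $p'$ it contains the segments from $p\wedge p'$ to $p$ and to $p'$, so it is connected. \fin

By (1), basic sets have trivial homotopy groups. Being ANR's, they are contractible.

Call {\bf cube} the image of a map $q:I^k\to X$, $k$ finite, that preserves $\wedge$.

\begin{lem}\label{approx}
Let $g:K\to X$ be a map on a polyhedron which is tame on a subpolyhedron $L$. Then $g$ is a uniform limit of tame maps that agree with $g$ on $L$. If $L=\emptyset$, each of them can be chosen with image in a finite union of cubes.
\end{lem}

\pf Take a fine triangulation of $(K,L)$ and an $\varepsilon$-frame. Keep $g$ on $L$ and on the vertices. On every other edge $\sigma$ use a zigzag in $U_\sigma$. Extend over the remaining simplices, in order of dimension, by Lemma \ref{fill}.

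If $L=\emptyset$, the image of the $1$-skeleton is covered by finitely many isotone paths $c_1,\ldots,c_m$. The union of the cubes $\{\bigwedge_{j\in J}c_j(s_j): s_j\in I\}$, over nonempty $J\subset\{1,\ldots,m\}$, is a closed sub-semilattice. It contains the whole image by Lemma \ref{fill} (1). \fin

\subsection{Indifference sets of quasi-Leontief functions}

The first lemma is a standard fact on homological codimension \cite{dw,bck}. We include its short proof.

\begin{lem}\label{hom}
Let $O\subset X$ be open and assume that $H_k(X,X\sm\{x\})=0$ for all $x\in O$ and all $k\leqslant m$. If $A\subset O$ is compact and $\dim A\leqslant d<\infty$, then $H_k(U,U\sm A)=0$ for all open $U\subset X$ and all $k\leqslant m-d$.
\end{lem}

\pf We use induction on $d$, starting from $A=\emptyset$. Suppose that $\zeta\in H_k(U,U\sm A)$ is not zero. Chains have compact supports, so Zorn's Lemma gives a minimal closed $C\subset A$ such that $\zeta$ has nonzero image in $H_k(U,U\sm C)$. By excision, $C$ has more than one point. Therefore $C$ is the union of two proper closed subsets $C_1,C_2$ with $\dim(C_1\cap C_2)<d$. In the Mayer--Vietoris sequence
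$$H_{k+1}\big(U,U\sm(C_1\cap C_2)\big)\to H_k(U,U\sm C)\to\bigoplus_{j=1,2}H_k(U,U\sm C_j)$$
the first group is zero by induction. This contradicts the minimality of $C$. \fin

Consider the following condition on an open set $O\subset X$:

\medskip
\centerline{$(H)$\quad for all $x\in O$, the space $X\sm\{x\}$ is $3$-connected.}

\medskip\noindent
Here $3$-connected means nonempty and path connected, with $\pi_1=\pi_2=\pi_3=0$. Under $(H)$, Lemma \ref{hom} applies with $m=4$. Thus, if $U$ is basic and $A\subset O$ is compact with $\dim A\leqslant2$, then
\begin{equation}\label{acyc}
U\sm A\ \hbox{ is nonempty and path connected, and }\ H_1(U\sm A)=0.
\end{equation}
To move disks off $A$ we need $\pi_1$ in place of $H_1$. We will get this when $A$ lies in a suitable indifference set.

\medskip
Say that $t$ is {\bf regular} for $u_i$ if every loop in $\{u_i\geqslant t\}$ is a uniform limit of loops in $\{u_i>t\}$, and every loop in $\{u_i\leqslant t\}$ is a uniform limit of loops in $\{u_i<t\}$. The set $\{u_i=t\}$ is then called a {\bf wall}.

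\begin{lem}\label{reg}
For each $i$, all but countably many $t\in\R$ are regular for $u_i$.
\end{lem}

\pf A real function on a second countable space has only countably many local maximum values, since each is its maximum on some member of a countable base. The same holds for local minima. On the separable metric space of loops in $X$, exclude the local maximum values of $\gamma\mapsto\min u_i\circ\gamma$ and the local minimum values of $\gamma\mapsto\max u_i\circ\gamma$. Every other $t$ is regular. \fin

A compact set $A\subset X$ is {\bf avoidable} if every map $D\to X$ is a uniform limit of maps $D\to X\sm A$. A finite union of avoidable sets is avoidable. In the next proposition, $u_i$ plays the role that the real coordinate plays in Daverman's study of products with a line \cite{dav}, although there is no product structure here.

\begin{prop}\label{wall}
Assume $(H)$. If $A\subset O$ is compact, has dimension at most $2$ and lies in a finite union of walls, then $A$ is avoidable.
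\end{prop}

\pf We can assume that $A$ lies in one wall $\{u=t\}$, where $u=u_i$. It suffices to show that $U\sm A$ is simply connected for every basic $U$. Indeed, given a map $D\to X$ and a frame for it, we can then map each simplex $\sigma$ into $U_\sigma\sm A$, skeleton by skeleton. We can assume that $U$ meets $A$. Put
$$Y=U\sm A,\qquad Y_+=Y\cap\{u\geqslant t\},\qquad Y_-=Y\cap\{u\leqslant t\}.$$

\noindent$(a)$ {\it Every loop in $Y_+$ or in $Y_-$ is null-homotopic in $Y$.} By regularity, a loop in $Y_+$ is freely homotopic in $Y$ to a loop in $U\cap\{u>t\}$. By Lemma \ref{fill} (1), this loop bounds a disk in $U\cap\{u>t\}\subset Y$. The case of $Y_-$ is the same.

\medskip\noindent$(b)$ {\it Any two points of $Y_-$ are joined by a zigzag in $Y_-$.} The open set $U^-=U\cap\{u<t\}$ is nonempty, by regularity applied to a constant loop. It is connected: for $y,y'\in U^-$, the sets $y\wedge U$ and $y'\wedge U$ are connected subsets of $U^-$ that meet. By Lemma \ref{zig}, it remains to join a point $a\in Y_-$ to $U^-$.

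Choose a basic $V$ with $a\in V\subset Y$. By regularity $V$ meets $U^-$, so there is a zigzag $\beta$ in $V$ from $a$ to $U^-$. Then $s\mapsto a\wedge\beta(s)$ is a zigzag in $V\cap\{u\leqslant t\}$ from $a$ to $U^-$.

\medskip\noindent$(c)$ Fix $e\in U^-$. Every element of $\pi_1(Y,e)$ is represented by a tame loop, which is a finite concatenation of paths lying alternately in $Y_-$ and in $Y_+$. Join the division points to $e$ by $(b)$. In view of $(a)$, we only have to contract a tame loop $\lambda$ made of one arc in $Y_+$ and one arc in $Y_-$.

By (\ref{acyc}), $\lambda$ extends to a map $g:K\to Y$, where $K$ is a compact oriented surface whose boundary is the domain of $\lambda$. By Lemma \ref{approx} we can take $g$ tame. The polyhedra $K_\pm=g^{-1}(Y_\pm)$ cover $K$. Let $a,b\in\partial K$ be the common endpoints of the two arcs. The Mayer--Vietoris homomorphism $H_1(K)\to H_0(K_+\cap K_-)$ sends the class of $\partial K$, which is zero, to $\pm([b]-[a])$. Hence a path joins $a$ to $b$ in $K_+\cap K_-$. Its image splits $\lambda$ into a loop in $Y_+$ and a loop in $Y_-$, and $(a)$ applies. \fin

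\section{Disks in strategy spaces}\label{disks}

If the complement of a point is simply connected, a disk can be moved off that point. In a general absolute retract such moves cannot be combined, because a later move may undo an earlier one. We avoid this difficulty by cutting $X$ along walls and making each move inside the boundary of its own piece.

\subsection{Pushing a disk into walls}

A {\bf surface} will now be a compact PL $2$-manifold in the plane, possibly empty or disconnected. If $P$ is a nonempty connected surface, $\widehat P$ denotes the disk bounded by its outer boundary circle.

\begin{lem}\label{cut}
Let $P$ be a surface, let $f:P\to X$ be tame, and put $\varphi=u_i\circ f$. For all but countably many $t$, the sets $P_+=\{\varphi\geqslant t\}$ and $P_-=\{\varphi\leqslant t\}$ are surfaces with disjoint interiors.
\end{lem}

\pf A triod is a union of three arcs that share one endpoint and are otherwise disjoint. A family of pairwise disjoint triods in the plane is countable \cite{moore}. So, excluding countably many $t$, we can assume that $\varphi^{-1}(t)$ contains no triod and that $t$ is not a local extreme value of $\varphi|_{\partial P}$.

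Triangulate $P$ so that $P_+$ and $P_-$ are subcomplexes. Each triangle lies in exactly one of them, and so has a sign. An edge between triangles of opposite signs lies in $\varphi^{-1}(t)$. Hence the sign changes at most twice as one turns around a vertex. At a vertex of $\partial P$ it changes at most once, since two changes would give a local extremum of $\varphi|_{\partial P}$ with value $t$. In all cases the triangles of a given sign around a vertex are consecutive, which proves the lemma. \fin

Let $H_1,\ldots,H_k$ be sets of the form $\{u_i\leqslant t\}$ or $\{u_i\geqslant t\}$, and let $W_1,\ldots,W_k$ be the corresponding sets $\{u_i=t\}$. For $B=H_1\cap\cdots\cap H_k$, with this presentation, put
$$\dot B=B\cap(W_1\cup\cdots\cup W_k),\qquad B^\circ=B\sm\dot B.$$
The set $B^\circ$ is open in $X$.

\begin{lem}\label{compress}
If a loop in $\dot B$ bounds a tame disk in $X\sm B^\circ$, then it bounds a tame disk in $\dot B$.
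\end{lem}

\pf Suppose that $h:D\to X\sm B^\circ$ is a tame extension of the loop with image in $H_1\cap\cdots\cap H_{j-1}$; for $j=1$ this is the hypothesis. We modify $h$ so that its image also lies in $H_j$.

Let $C$ be the component of the polyhedron $h^{-1}(H_j)$ that contains $\partial D$, and let $G$ be one of the finitely many components of $D\sm C$. The connected polyhedra $\overline G$ and $D\sm G$ cover $D$. Since $H_1(D)=0$, their intersection $L$ is a connected graph, possibly a point. We have $L\subset C$. Moreover $h(L)\subset W_j$, because a point of $C$ that is not mapped into $W_j$ is interior to $C$. Hence $h(L)$ lies in the box
$$T=H_1\cap\cdots\cap H_{j-1}\cap W_j .$$

Triangulate $(\overline G,L)$. As $L$ is connected, there is a PL retraction of the $1$-skeleton onto $L$. Compose it with $h$ and extend over the triangles by Lemma \ref{fill}. This gives a tame map $\overline G\to T$ that agrees with $h$ on $L$. Substitute it for $h$ on each $\overline G$. Since $T\subset H_j\sm B^\circ$, the new map is as required. After $k$ steps the image lies in $B\sm B^\circ=\dot B$. \fin

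\begin{prop}\label{push}
Let $U$ be a basic set such that $X\sm\{z\}$ is simply connected for all $z\in U$, and let $A\subset X$ be closed. Every zigzag loop $\gamma$ in $U\sm A$ bounds a disk in a set $C\cup Z\subset U$, where:

\medskip\noindent$(1)$ $C$ is compact and disjoint from $A$;

\medskip\noindent$(2)$ $Z$ is compact, has dimension at most $2$ and lies in a finite union of walls.
\end{prop}

\pf Let $f=\bar\gamma:D\to U$ be the tame extension given by Lemma \ref{fill}, with its tiles. We regard $D$ as a disk in the plane, and also as a subpolyhedron of a PL $2$-sphere $\Sigma$.

\medskip\noindent{\it Step 1: blocks.} List as $(i_k,J_k)$, $k\geqslant1$, all pairs made of an index and a nonempty open interval with rational endpoints. We will choose numbers $t_k\in J_k$. A {\bf block} of generation $k$ is a set $H_1\cap\cdots\cap H_k$, where each $H_j$ is $\{u_{i_j}\leqslant t_j\}$ or $\{u_{i_j}\geqslant t_j\}$. Blocks are indexed by these choices, so they form a binary tree with root $X$.

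Choose $t_k$ inductively so that it is regular for $u_{i_k}$ and so that the conclusion of Lemma \ref{cut} holds on $f^{-1}(B)$ for every block $B$ of generation $k-1$. Only countably many values are excluded at each stage. Then the preimage of every block is a surface. If neither of two blocks descends from the other, their preimages have disjoint interiors.

Call a block $B$ {\bf settled} if one of the following holds:

\medskip\noindent$(\alpha)$ $B\cap A\cap f(D)=\emptyset$;

\medskip\noindent$(\beta)$ $B\subset U$ and, for each component $P$ of $f^{-1}(B)$, the loop $f|_{\partial\widehat P}$ bounds a tame disk in $\dot B$.

\medskip\noindent{\it Step 2: each $z\in X$ has a neighbourhood $V$ such that every block $B$ with $z\in B\subset V$ is settled.} This is clear unless $z\in A\cap f(D)$, which we now assume. The set $F=f^{-1}(z)$ lies in $\Int D$. Its intersection with each tile is connected or empty, so it has finitely many components $F_1,\ldots,F_r$. Choose pairwise disjoint connected surfaces $G_j\subset\Int D$ with $F_j\subset\Int G_j$.

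The set $\Sigma\sm\Int G_j$ is a finite union of disjoint PL disks, and $f$ maps their boundaries into the simply connected space $X\sm\{z\}$. By Lemma \ref{approx}, $f|_{G_j}$ extends to a tame map $f_j:\Sigma\to X$ with $z\notin f_j(\Sigma\sm\Int G_j)$. Let $V\subset U$ be a neighbourhood of $z$ that is disjoint from the following compact sets:
$$f\Big(D\sm\bigcup_j\Int G_j\Big);\qquad f_j(\Sigma\sm\Int G_j),\ 1\leqslant j\leqslant r;\qquad f(\tau),\ \tau\hbox{ a tile missing }F.$$

Let $B$ be a block with $z\in B\subset V$, and put $E=f^{-1}(B)$. Then $F\subset E\subset\bigcup_j\Int G_j$. A tile $\tau$ that meets $E$ also meets $F$, and $\tau\cap E$ is connected. So every component of $E$ meets $F$. It follows that the components of $E$ are exactly the sets $P_j=E\cap G_j$.

By the choice of $V$ we have $f_j^{-1}(B)=P_j$. The open set $f_j^{-1}(B^\circ)$ therefore lies in $\Int\widehat P_j$. Hence $f_j$ maps the disk $\Sigma\sm\Int\widehat P_j$ into $X\sm B^\circ$, and its boundary loop $f|_{\partial\widehat P_j}$ lies in $\dot B$. Lemma \ref{compress} gives $(\beta)$.

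\medskip\noindent{\it Step 3: finitely many blocks suffice.} Suppose that an infinite branch of the tree has no settled block. Its blocks are then nonempty and compact. Any two distinct points are strictly separated by one of the chosen walls, so these blocks decrease to a single point $z$. They eventually lie in any given neighbourhood of $z$, which contradicts Step 2.

By K\"onig's Lemma, taking the first settled block on each branch gives a finite family $\mathcal{B}$. It covers $X$, and none of its members descends from another.

\medskip\noindent{\it Step 4: the new disk.} Let $C$ be the union of the sets $B\cap f(D)$ over the $B\in\mathcal{B}$ that satisfy $(\alpha)$. Then (1) holds.

Consider the components $P$ of the preimages of the other members of $\mathcal{B}$. These are connected surfaces with disjoint interiors. Given two of them, either one lies in a hole of the other, or each lies outside the outer boundary circle of the other. So the disks $\widehat P$ are nested or have disjoint interiors. On each maximal disk $\widehat P$, replace $f$ by the tame disk given by $(\beta)$. We obtain a map $f':D\to U$ that extends $\gamma$.

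Let $Z$ be the image under $f'$ of the union of the maximal disks. It satisfies (2), by Lemma \ref{dim}. A point of $D$ outside these disks lies in the preimage of a member of $\mathcal{B}$ satisfying $(\alpha)$, so $f'$ maps it into $C$. \fin

\subsection{Disjoint disks}

A metrizable space has the {\bf disjoint disks property} if any two maps of $D$ into it can be approximated, arbitrarily closely, by maps with disjoint images.

\begin{thm}\label{ddp}
Let $O$ be an open subset of a strategy space $X$. If $X\sm\{x\}$ is $3$-connected for all $x\in O$, then $O$ has the disjoint disks property.
\end{thm}

\pf Let $f,g:D\to O$ and $\varepsilon>0$. By Lemmas \ref{approx} and \ref{dim} we can assume that $A=g(D)$ has dimension at most $2$. Take a triangulation of $D$ and an $\varepsilon$-frame for $f$ with all $U_\sigma\subset O$. By (\ref{acyc}) and Lemma \ref{zig}, we can map each vertex $v$ into $U_v\sm A$, and then each edge $e$ by a zigzag into $U_e\sm A$. Extend over each triangle $\sigma$ by Proposition \ref{push}, applied in $U_\sigma$.

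The resulting map $f'$ is $\varepsilon$-close to $f$. Its image lies in $C\cup Z$, where $C$ is compact and disjoint from $g(D)$, and $Z$ is avoidable by Proposition \ref{wall}. Approximate $g$ by a map $g'$ that misses $Z$, so closely that $g'(D)\subset O\sm C$. Then $f'(D)\cap g'(D)=\emptyset$. \fin

The example $O=(0,1)^4\subset I^4$ shows that $3$-connected cannot be replaced by $2$-connected.

\section{Manifolds and Hilbert cubes}\label{manif}

\subsection{The recognition theorem}

We use the following known results, in which all spaces are locally compact, separable and metrizable. A {\bf generalized $n$-manifold} is a finite-dimensional ANR with the local homology groups of $\R^n$ at each point. A {\bf resolution} of it is a proper cell-like map onto it from an $n$-manifold.

\medskip\noindent$(DW)$ (Daverman and Walsh \cite{dw}, building on Toru\'nczyk \cite{tor}.) An ANR with the disjoint disks property is a $Q$-manifold if, for all open pairs $(U_1,V_1)$ and $(U_2,V_2)$, any two classes $\zeta_j\in H_{k_j}(U_j,V_j)$ have disjoint \v Cech carriers. This last condition holds if they are represented by singular relative cycles with disjoint supports.

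\medskip\noindent$(Qu)$ (Quinn \cite{quinn}.) A connected generalized $n$-manifold, $n\geqslant5$, has a resolution if some nonempty open subset of it has one.

\medskip\noindent$(E)$ (Edwards \cite{edw}; see \cite{davbook}.) A generalized $n$-manifold, $n\geqslant5$, that has a resolution and the disjoint disks property is an $n$-manifold.

\begin{thm}\label{main}
Let $X$ be a compact, metrizable, connected and locally connected Lawson semilattice, let $O\subset X$ be open, and let $5\leqslant n\leqslant\infty$. The following statements are equivalent:

\medskip\noindent$(1)$ $O$ is an $n$-manifold (without boundary if $n<\infty$);

\medskip\noindent$(2)$ for all $x\in O$, $X\sm\{x\}$ is homotopy equivalent to $S^{n-1}$.
\end{thm}

\pf Assume (1). A point $x\in O$ has a contractible open neighbourhood $N$ such that $N\sm\{x\}$ is homotopy equivalent to $S^{n-1}$. The contractible space $X$ is the union of $N$ and $X\sm\{x\}$. By Mayer--Vietoris, the inclusion $N\sm\{x\}\subset X\sm\{x\}$ is a homology isomorphism. By van Kampen's theorem, $X\sm\{x\}$ is simply connected. Whitehead's theorem gives (2).

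\medskip
Now assume (2). Then $(H)$ holds, so $O$ has the disjoint disks property.

\medskip\noindent{\it The case $n=\infty$.} Let $\zeta_1,\zeta_2$ be classes in $O$ as in $(DW)$. Represent $\zeta_1$ by a relative cycle of a polyhedral pair together with a map of that pair into $(U_1,V_1)$. By Lemma \ref{approx} we can take this map tame, and its image $A$ is then finite-dimensional. Lemma \ref{hom} applies for every $m$, so
$$H_*(U_2,U_2\sm A)=H_*(V_2,V_2\sm A)=0.$$
Hence $H_*(U_2\sm A,V_2\sm A)\to H_*(U_2,V_2)$ is an isomorphism, and $\zeta_2$ has a representative that misses $A$. By $(DW)$, $O$ is a $Q$-manifold.

\medskip\noindent{\it The case $n<\infty$.} We can assume that $O$ is nonempty and connected. By Lemma \ref{approx}, the space of maps $I^n\to X$ has a dense sequence of tame maps $g_j$, each with image in a finite union of cubes.

Given $x\in O$, choose a map $\partial I^n\to X\sm\{x\}$ that is not null-homotopic, and extend it to $g:I^n\to X$. If $g_j$ is close enough to $g$, then $g_j|_{\partial I^n}$ is not null-homotopic in $X\sm\{x\}$ either, so $x\in g_j(I^n)$. Thus the sets $g_j(I^n)$ cover $O$. Lemma \ref{dim} and the countable sum theorem give $\dim O\leqslant n$. Together with (2), this shows that $O$ is a generalized $n$-manifold.

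By Baire's theorem, some cube $q(I^k)$ contains a nonempty open subset of $O$. Choose $q$ with $k$ minimal. The images of the proper faces of $I^k$ are cubes, so $q(\partial I^k)\cap O$ is nowhere dense. There is therefore a nonempty open set
$$O'\subset \big(O\cap q(I^k)\big)\sm q(\partial I^k).$$
The set $M=q^{-1}(O')$ is open in $\R^k$, and $q:M\to O'$ is a proper surjection. Each fibre is a compact inf-convex subset of $I^k$, so it is star-shaped about its least element. Hence $q:M\to O'$ is cell-like. A proper cell-like map between finite-dimensional ANR's is a homotopy equivalence over each open set \cite{davbook}. With Alexander duality this gives, for $x\in O'$,
$$H_*(O',O'\sm\{x\})\cong H_*\big(M,M\sm q^{-1}(x)\big)\cong H_*(\R^k,\R^k\sm\{0\}).$$
So $k=n$, and $q$ restricts to a resolution of $O'$. By $(Qu)$ and $(E)$, $O$ is an $n$-manifold. \fin

A compact contractible $Q$-manifold is homeomorphic to $Q$ \cite{chap}. Taking $O=X$ gives the counterpart of Keller's theorem.

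\begin{cor}\label{kel}
A strategy space $X$ is homeomorphic to $Q$ if and only if $X\sm\{x\}$ is contractible for all $x\in X$.
\end{cor}

\subsection{Homogeneous spaces, profile spaces and max-plus convex sets}

Local connectedness is not assumed in the next statement.

\begin{cor}
Let $X$ be a compact, metrizable and connected Lawson semilattice with more than one point. If the homeomorphisms of $X$ act transitively, then $X$ is homeomorphic to $Q$.
\end{cor}

\pf The coordinates $u_i$ exist for $X$, and $X$ has a least element $0$. A downward closed set is connected, since with $y$ it contains the connected set $y\wedge X$, which contains $y$ and $0$. The open sets $\{y: u_i(y)<u_i(0)+\varepsilon \hbox{ for } i\leqslant m\}$ are downward closed and form a neighbourhood base at $0$. By homogeneity $X$ is locally connected, so it is a strategy space.

By compactness, $X$ has a maximal element $x$. The set $X\sm\{x\}$ is nonempty, open and downward closed. It is therefore connected, and its homotopy groups vanish by Lemma \ref{fill} (1). So it is contractible. By homogeneity all point complements are contractible, and Corollary \ref{kel} applies. \fin

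For the space of strategy profiles of two or more players, homology alone decides.

\begin{cor}\label{prod}
$(1)$ A product of $m\geqslant2$ strategy spaces, $m$ finite and each factor with more than one point, is homeomorphic to $Q$ if and only if the complement of each of its points is acyclic.

\medskip\noindent$(2)$ If $X$ is a strategy space, then $X\times I$ is homeomorphic to $Q$ if and only if $X\sm\{x\}$ is acyclic for all $x\in X$.

\medskip\noindent$(3)$ Let $O$ be open in a strategy space $X$ and let $4\leqslant n<\infty$. If $X\sm\{x\}$ has the homology of $S^{n-1}$ for all $x\in O$, then $O\times\R$ is an $(n+1)$-manifold.
\end{cor}

\pf A product $Y\times Y'$ of strategy spaces is a strategy space. The complement of $(y,y')$ is the union of the open sets $(Y\sm\{y\})\times Y'$ and $Y\times(Y'\sm\{y'\})$. Since $Y$ and $Y'$ are contractible, it is homotopy equivalent to the join of $Y\sm\{y\}$ and $Y'\sm\{y'\}$. A join of two nonempty ANR's has the homotopy type of a suspension, so its fundamental group is free. If the join is acyclic, this group is trivial and the join is contractible. Corollary \ref{kel} gives (1).

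In $X\times I$, the complement of $(x,t)$ is contractible for $t\in\{0,1\}$. For $0<t<1$ it is homotopy equivalent to the suspension of $X\sm\{x\}$. This suspension is contractible exactly when $X\sm\{x\}$ is acyclic, which gives (2). Under the hypothesis of (3) it is simply connected with the homology of $S^n$, so Theorem \ref{main} applies to $O\times(0,1)$. \fin

When order intervals are path connected, the test can be read off the coordinates. For $x\in X\subset\R^\N$, define a simplicial complex $\mathcal{K}(x)$ as follows. A nonempty finite set $S\subset\N\times\{-1,1\}$ is a simplex if there exists $y\in X$ such that
$$\epsilon\,(y_i-x_i)>0\quad\hbox{for all }(i,\epsilon)\in S.$$
If $(i,\epsilon)$ is viewed as an agent with utility $y\mapsto\epsilon y_i$, the simplices are the finite coalitions that can strictly improve upon $x$.

\begin{cor}
Let $X$ be a nonempty compact sub-semilattice of $\R^\N$ whose order intervals are path connected. Then $X$ is homeomorphic to $Q$ if and only if $\mathcal{K}(x)$ is contractible for all $x\in X$.
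\end{cor}

\pf Take the coordinates for the $u_i$. A box that contains $y$ and $y'$ contains $[y\wedge y',y]\cup[y\wedge y',y']$, so boxes are path connected. Hence $X$ is a strategy space, and its nonempty open boxes are basic, therefore contractible. The open boxes $\{y:\epsilon(y_i-x_i)>0\}$ cover $X\sm\{x\}$, and their nerve is $\mathcal{K}(x)$. By the nerve theorem, $X\sm\{x\}$ is homotopy equivalent to $\mathcal{K}(x)$. \fin

This applies, after reversing the order, to every nonempty compact max-plus convex subset of $\R^\N$, that is, one which contains $\max(x,y+\lambda)$ whenever it contains $x$ and $y$ and $\lambda\leqslant0$. Indeed, for $x\leqslant y$ these points trace a path from $x$ to $y$ in $[x,y]$ as $\lambda$ runs over $[-\infty,0]$.

\bigskip
Here is an example which shows that the condition of Corollary \ref{kel} cannot be simplified. Let $K$ be a simplicial complex with vertices $1,\ldots,m$. Let $X_K$ be the set of $(y^1,\ldots,y^m)\in Q^m$ such that $\{j:y^j\neq0\}$ is empty or is a simplex of $K$. This set is closed and downward closed in $Q^m$, so it is a strategy space. All its nonempty open subsets are infinite-dimensional.

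The open sets $\{y^j\neq0\}$ cover $X_K\sm\{0\}$. Each nonempty intersection of them is a product of copies of $Q\sm\{0\}$ with a compact absolute retract, hence a contractible $Q$-manifold \cite{chap}. Their nerve is $K$, so $X_K\sm\{0\}$ is a $Q$-manifold homotopy equivalent to $K$. By Theorem \ref{main} and Corollary \ref{kel}, $X_K$ is homeomorphic to $Q$ exactly when $K$ is contractible. By Corollary \ref{prod}, $X_K\times I$ is homeomorphic to $Q$ exactly when $K$ is acyclic. So neither infinite dimension, as in Keller's theorem, nor acyclicity of point complements would be enough.

\bigskip\noindent{\bf A final remark:} The restriction $n\geqslant5$ comes from the disjoint disks property, and we make no claim for $n=3$ or $n=4$. The Lawson property is essential to the method, since it supplies the quasi-Leontief functions and therefore the walls. It is not necessary for the conclusion: Gierz \cite{gierz} constructed a semilattice structure on $Q$ for which every continuous quasi-Leontief function is constant. We do not know whether Corollary \ref{kel} holds for all compact semilattices that are absolute retracts.

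\end{document}
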